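# The Price of Locating a High-Dimensional Change Point by First and Last Rejections

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang (2024) locates a change in mean by sliding a two-sample test along a series and averaging the first and last rejection times, and leaves the choice of window and level open. We determine how accurate such an estimator can be. Consider $n$ independent Gaussian vectors in $\mathbb R^p$ with identity covariance, and an $s$-sparse change of Euclidean size $\delta\le1$ that is not too close to the ends. Optimize over all windows and all tests that accept when the difference of window means lies in a fixed convex set. The worst-case error then has exact order $\delta^{-2}\{s\log(ep/s)+\log(n\delta^2)\}^{1/2}$, although other estimators attain $\delta^{-2}$. For the $\ell_\infty$-test and $s=1$, we find the exact constant and the optimal window and level, which have a phase transition at $p=n\delta^2$. Under polynomial restrictions on $\delta$, the level and the block size, and with $\log p=n^{o(1)}$, this sharp lower bound also holds for blockwise bootstrap critical values. Under the same restrictions, the constant is approached for stationary, sub-Gaussian, exponentially $\alpha$-mixing noise with unit long-run variances.

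**Keywords:** change point; two-sample testing; minimax lower bound; α-mixing; blockwise bootstrap

## 1. Introduction

Consider observations in $\mathbb R^p$ of the form
$$X_l=\mu+\theta\,1(l>\tau)+\varepsilon_l,\qquad l=1,\dots,n,\tag{1}$$
with centered noise $\varepsilon_l$. Yang [1, Section 4] turns a two-sample test into an estimator of $\tau$. A moving window of length $w$ is compared with the first $w$ observations and with the last $w$. The estimate is the midpoint between the first rejection in the former comparison and the last rejection in the latter.

The test in [1] uses an $\ell_\infty$-statistic and a blockwise bootstrap critical value at level $\alpha$. No error bound is given for the estimator, and the choice of $w$ and $\alpha$ is left open. Combining $\ell_2$- and $\ell_\infty$-statistics is suggested as a way to improve the test. We ask how much the window, the level and the test can achieve together.

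Write $\delta=|\theta|_2$. In one dimension the optimal localization error is of order $\delta^{-2}$ [2], and maximizing a moving-sum statistic attains this order [3]. High-dimensional estimators based on maximization are studied in [4,5], and the signal needed to detect a sparse change is determined in [6,7]. Less is known about rejection times. A first rejection localizes a break to within one window length in [8], and limit laws for the delay of a univariate moving-sum detector appear in [9]. We know of no earlier lower bound for the midpoint estimator.

Suppose $\theta$ has at most $s$ nonzero entries, and put
$$N=n\delta^2,\qquad \rho^2=s\log(ep/s)+\log N .$$
For standard Gaussian noise, under Assumption 1 below, the best possible error of the midpoint estimator has order
$$\rho/\delta^2 .$$
The lower bound covers every window and every fixed convex acceptance region. The loss factor $\rho$ reflects the difficulty of *estimating* a sparse vector. It keeps growing beyond $s=\sqrt p$, and for dense changes it is at least $\sqrt p$.

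For the $\ell_\infty$-test and $s=1$, the best possible error is asymptotically normal with standard deviation $\Lambda/\delta^2$, where
$$\Lambda=\begin{cases}\sqrt{2\log p}+\sqrt{2\log N},&p\le N,\\ 2\sqrt{\log(pN)},&p\ge N.\end{cases}\tag{2}$$
The two regimes arise because all comparisons in a scan share one reference window. The largest null statistic then behaves like the maximum in Derrida's two-level generalized random energy model [10].

Section 2 defines the estimators. Section 3 states the results, including their extension to bootstrap critical values and mixing noise. Section 4 treats the choice of $w$ and $\alpha$, and Section 5 discusses limitations. The proofs are in Appendices A–D.

**Notation:** We write $|x|_0$ for the number of nonzero entries of $x$, and $|x|_2$, $|x|_\infty$ for the usual norms. The norm $\|x\|$ is the Euclidean length of the $s$ entries of $x$ that are largest in absolute value. The standard normal distribution function is $\Phi$. Limits are taken as $n\to\infty$, and all parameters may depend on $n$. The constant $C$ may change between uses. The inequalities of Lévy, Slepian and Borell and the Gaussian isoperimetric inequality are used as in [11].

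## 2. Methodology

### 2.1. The Midpoint Estimator

Let $w$ be even, let $\mathcal T=[3w/2,\,n-3w/2]\cap\mathbb Z$, and let $I_t=(t-w/2,\,t+w/2]\cap\mathbb Z$. For $t\in\mathcal T$, define the forward and backward statistics
$$D_t^{(1)}=\frac1{\sqrt w}\Big(\sum_{l\in I_t}X_l-\sum_{l\le w}X_l\Big),\qquad D_t^{(2)}=\frac1{\sqrt w}\Big(\sum_{l>n-w}X_l-\sum_{l\in I_t}X_l\Big).$$
Given a convex Borel set $K\subset\mathbb R^p$, put
$$\hat t_1=\min\{t\in\mathcal T:D^{(1)}_t\notin K\},\quad \hat t_2=\max\{t\in\mathcal T:D^{(2)}_t\notin K\},\quad \hat\tau_{w,K}=\frac{\hat t_1+\hat t_2}2 .$$
If either scan never rejects, set $\hat\tau_{w,K}=\infty$.

Let $W_t$, $R_1$ and $R_2$ be the sums of $\varepsilon_l/\sqrt w$ over $I_t$, over the first $w$ indices and over the last $w$ indices. Put $\xi_t^{(1)}=W_t-R_1$ and $\xi_t^{(2)}=R_2-W_t$. If $w\le\tau\le n-w$, then
$$D_t^{(1)}=\xi^{(1)}_t+\frac{r(t-\tau)}{\sqrt w}\theta,\qquad D_t^{(2)}=\xi^{(2)}_t+\frac{r(\tau-t)}{\sqrt w}\theta,\tag{3}$$
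where $r(y)=\min\{(y+w/2)_+,w\}$.

### 2.2. The Max Test and the Blockwise Bootstrap

For $K=\{x:|x|_\infty\le c\}$ with $c\ge0$, we write $\hat\tau_{w,c}$.

The bootstrap version $\hat\tau^*_{w,\alpha}$ replaces $c$ by a data-dependent value for each test. For the forward test at $t$, let $Z_l=X_{t-w/2+l}-X_l$ for $l\le w$, with average $\bar Z$. Cut $\{1,\dots,w\}$ into consecutive blocks $J_b$ of length $S$, the last possibly shorter. The critical value $\hat c_t^{(1)}$ is the conditional $(1-\alpha)$-quantile of
$$\Big|w^{-1/2}\sum_b\varrho_b\sum_{l\in J_b}(Z_l-\bar Z)\Big|_\infty ,$$
where the $\varrho_b$ are independent standard normal variables. Define $\hat c^{(2)}_t$ in the same way from the last $w$ observations. For windows next to a reference window, [1] first rearranges the observations. We use the above pairing for every $t$.

## 3. Theoretical Results

For an integer $d_n$, let
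$$\mathcal P=\{(\theta,\tau):|\theta|_0\le s,\ |\theta|_2=\delta,\ d_n\le\tau\le n-d_n\}.$$
We measure an estimator by its worst-case probability of success,
$$Q(\hat\tau;h)=\inf_{(\theta,\tau)\in\mathcal P}\mathbb P(|\hat\tau-\tau|\le h).$$

**Assumption 1.** $1\le s\le p$, $0<\delta\le1$, $N\to\infty$, and $\rho^2/\delta^2\ll d_n\ll n$.

**Assumption 2.** The noise is strictly stationary, and its coordinates have uniformly bounded sub-Gaussian norms. Its $\alpha$-mixing coefficient at lag $k$ is at most $Ce^{-k/C}$. Its long-run covariance $\Sigma=\sum_{k\in\mathbb Z}\mathbb E(\varepsilon_0\varepsilon_k^{\mathsf T})$ has unit diagonal.

**Assumption 3.** $\log p=n^{o(1)}$, and for some fixed $\kappa\in(0,1/4)$,
$$n^{\kappa-1/2}\le\delta\le n^{-\kappa},\qquad \delta^{-\kappa}\le S\le\delta^{\kappa-2},\qquad (pn)^{-1/\kappa}\le\alpha\le1/2 .$$

We consider two cases.

- **Case 1:** Assumption 1 holds and the $\varepsilon_l$ are independent $\mathcal N(0,\mathrm I_p)$ vectors.
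- **Case 2:** Assumptions 1–3 hold.

### 3.1. The Optimal Rate over All Convex Tests

**Theorem 1.** *In Case 1, there is an absolute constant $C$ such that, for every $x>0$,*
$$\limsup_{n\to\infty}\ \sup_{w,K}\ Q(\hat\tau_{w,K};\,x\rho/\delta^2)\le C\sqrt x .$$
*The supremum is over all even $w$ and all convex Borel sets $K$.*

**Theorem 2.** *In Case 1, let $K=\{z:\|z\|\le36\rho\}$, and let $w$ be the least even integer with $\delta\sqrt w\ge72\rho$. There is an absolute constant $C$ such that, for every $x>0$,*
$$\liminf_{n\to\infty}Q(\hat\tau_{w,K};\,Cx\rho/\delta^2)\ge1-4\Phi(-x).$$

For comparison, we record a benchmark that follows from the projection idea of [4].

**Proposition 1.** *In Case 1, there is an estimator $\check\tau$ with $\liminf Q(\check\tau;x/\delta^2)\ge1-2e^{-x/15}$ for every $x>0$.*

**Remark 1.** Theorem 1 covers every norm at every threshold, including maxima and positive combinations of the $\ell_2$- and $\ell_\infty$-norms. It also covers likelihood ratio tests based on $D_t^{(i)}$ against any prior, since a mixture of Gaussian likelihood ratios is convex. The set $K$ may be chosen with knowledge of $s$ and $\delta$.

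**Remark 2.** The noise in the direction of $\theta$ moves a rejection time by about $\sqrt w/\delta$. This alone does not explain Theorem 1. When $p\ge\log N$, a dense change is detectable with $\delta^2w$ of order $\sqrt{p\log N}$ [7], which would suggest a loss of only $(p\log N)^{1/4}$. Such short windows, however, reveal little about the direction of $\theta$. Lemma A2 turns this into the larger loss $\sqrt p$.

### 3.2. The Exact Constant for the Max Test

Let $s=1$, so that $\Lambda\asymp\rho$. Let $c_\alpha$ be the $(1-\alpha)$-quantile of $|G|_\infty$ for $G\sim\mathcal N(0,2\Sigma)$, with $\Sigma=\mathrm I_p$ in Case 1. Every sequence of tunings has a subsequence along which
$$\delta\sqrt w/\Lambda\to a\in[0,\infty],\qquad c/\Lambda\to\gamma\in[0,\infty].\tag{4}$$

**Theorem 3.** *In Case 1, let $s=1$ and assume (4). For every $x>0$,*
$$\limsup_{n\to\infty}Q(\hat\tau_{w,c};\,x\Lambda/\delta^2)\le\begin{cases}2\Phi(x/a)-1,&1\le\gamma\le a<\infty,\\0,&\text{otherwise.}\end{cases}$$
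*If Assumption 3 also holds, the same is true for $\hat\tau^*_{w,\alpha}$, with $c=c_\alpha$ in (4).*

**Theorem 4.** *In Case 1 or Case 2, let $s=1$ and assume (4) with $1<\gamma<a<\infty$. Along every sequence $(\theta,\tau)\in\mathcal P$,*
$$\frac{\delta^2}{\Lambda}(\hat\tau_{w,c}-\tau)\ \xrightarrow{d}\ \mathcal N\big(0,\ a^2+a\min\{\gamma,a-\gamma\}\big).$$
*In Case 2, the same is true for $\hat\tau^*_{w,\alpha}$, with $c=c_\alpha$ in (4).*

Applying Theorem 3 along subsequences, and letting $a\downarrow1$ in Theorem 4, gives the exact limit.

**Corollary 1.** *In Case 1 with $s=1$, for every $x>0$,*
$$\lim_{n\to\infty}\ \sup_{w,c}\ Q(\hat\tau_{w,c};\,x\Lambda/\delta^2)=2\Phi(x)-1 .$$
*A sequence of tunings attains this limit only if $\delta\sqrt w\sim c\sim\Lambda$.*

## 4. Application: Choosing the Window and the Level

Consider Case 1 with $s=1$ and $\log p/\log N\to\beta\in[0,\infty)$. The threshold $c$ has level
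$$\alpha=1-\{1-2\Phi(-c/\sqrt2)\}^p\asymp\min\{1,\,p\,\Phi(-c/\sqrt2)\}.$$
By (2) and Corollary 1, an optimal tuning must satisfy
$$w\sim\frac{\Lambda^2}{\delta^2},\qquad \alpha=N^{-g(\beta)+o(1)},\qquad g(\beta)=1-\tfrac12(1-\sqrt\beta)_+^2 .$$
By Theorem 4, the optimum is attained when $a>\gamma>1$ tend to one slowly enough.

A fixed level such as 5% has $\gamma<1$. With such a level, no window achieves even the order $\Lambda/\delta^2$.

At the optimal window there are $N^{1+o(1)}$ disjoint windows, so a Bonferroni correction suggests $\alpha=1/N$. This has the correct exponent when $\beta\ge1$. When $\beta<1$, it gives $\gamma=\sqrt{2(1+\beta)}/(1+\sqrt\beta)$ and inflates the best standard deviation by that factor. In fixed dimension, the optimal level is $N^{-1/2+o(1)}$ and the Bonferroni level loses a factor $\sqrt2$.

## 5. Discussion

In the Gaussian model, no choice of window, level or fixed convex test makes the midpoint estimator rate-optimal. For $s=1$, the max test of [1] already achieves the best order among these tests. Proposition 1 shows that the remaining factor $\rho$ can be removed by returning to the observations.

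The lower bounds concern the midpoint of the first and last rejections. They do not cover nonconvex acceptance regions or other ways of combining the decisions. The exact constant and the results for the bootstrap and for dependent noise are proved only for $s=1$. The optimal tuning depends on $\delta$. All results are asymptotic, and we report no numerical study.

## Appendix A. Proof of Theorem 1

### Appendix A.1. Reduction to a Neighborhood of the Change

The statistics do not depend on $\mu$, so take $\mu=0$. If $w\ge d_n$, then $\hat\tau\ge3d_n/2$, and the error at $\tau=d_n$ is at least $d_n/2\gg\rho/\delta^2$. In both lower bounds we may therefore assume $w<d_n=o(n)$.

Fix an integer $M\ge1$. Given an integer $1\le h=O(\rho/\delta^2)$, put
$$H=3hM,\qquad \nu_k=\lfloor n/2\rfloor+3hk\quad(0\le k<M),$$
$$\mathcal Z=\{t:|t-\nu_0|\le w/2+3H\},\qquad \mathcal U=\bigcup_{t\in\mathcal Z}I_t,\qquad L=|\mathcal U|=2w+6H=o(n).$$
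Construct the $M$ samples with $\tau=\nu_k$ from the same noise and the same $\theta$. For the $k$th sample, define
$$\mathcal S_k=\{|\hat\tau-\nu_k|\le h\},\qquad \mathcal L_k=\mathcal S_k\cap\{\hat t_1,\hat t_2\in\mathcal Z\}.$$

**Lemma A1.** *In Case 1, the following hold for large $n$, both for convex tests and for the bootstrap test.*

*(i) $\sum_k\mathbb P(\mathcal S_k)\le2+\sum_k\mathbb P(\mathcal L_k)$.*

*(ii) If $\theta=0$, then $\hat t_1\in(\min\mathcal Z-w,\max\mathcal Z]$ has probability at most $3L/n$. So does $\hat t_2\in[\min\mathcal Z,\max\mathcal Z+w)$.*

**Proof.** (i) Outside $\mathcal Z_0=\{t:|t-\nu_0|\le w/2+H\}$, the decisions do not depend on $k$. On $\mathcal S_k$ we have $|\hat t_1+\hat t_2-2\nu_0|\le2H$. Hence, on $\mathcal S_k\setminus\mathcal L_k$, the two times lie outside $\mathcal Z_0$ and on opposite sides of it.

In that case $\hat t_1$ is the first forward rejection on one side and $\hat t_2$ is the last backward rejection on the other. So $\hat\tau$ is one of two random numbers that do not depend on $k$. Each is within $h$ of at most one $\nu_k$.

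(ii) The decisions form a stationary sequence, so $\mathbb P(\hat t_1=t)$ is nonincreasing in $t$. The interval consists of the last $L$ points of an initial segment of $\mathcal T$ of length at least $n/3$. The argument for $\hat t_2$ is symmetric. □

### Appendix A.2. Two Lemmas on a Random Direction

The first lemma says that time profiles are hard to distinguish when the direction $\theta$ is hard to estimate. Its proof moves along a sphere, in the spirit of the Maurey–Pisier argument [11]. An auxiliary observation makes this possible.

**Lemma A2.** *Let $\theta$ be a bounded random vector and $O$ a random element. Let $G,\varepsilon_1,\dots,\varepsilon_L$ be independent standard Gaussian vectors, independent of $(\theta,O)$. For $m\in[-1,1]^L$, let $P_m$ be the law of $(O,(m_l\theta+\varepsilon_l)_{l\le L})$. Then*
$$d_{\rm TV}(P_m,P_{m'})\le|m-m'|_2\,(\mathbb E|\hat\theta|_2^2)^{1/2},\qquad \hat\theta=\mathbb E(\theta\mid O,\ \sqrt{2L}\,\theta+G).$$

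**Proof.** Let $m(y)=m+y(m'-m)$ for $y\in[0,1]$. Add an observation with independent noise $\varepsilon_0$ and coefficient $\{2L-|m(y)|_2^2\}^{1/2}$. This coefficient is at least $|m(y)|_2$, so its derivative is at most $|m'-m|_2$ in absolute value.

The extended profile $\tilde m(y)$ has constant length $\sqrt{2L}$. Its velocity $v$ is therefore orthogonal to $\tilde m$, and $|v|_2\le\sqrt2|m'-m|_2$.

Write $X_l=\tilde m_l\theta+\varepsilon_l$. The posterior of $\theta$ depends on $X$ only through
$$U=(2L)^{-1/2}\sum_l\tilde m_lX_l,$$
which has the form $\sqrt{2L}\,\theta+G$. By orthogonality, $Y=\sum_lv_lX_l=\sum_lv_l\varepsilon_l$ has law $\mathcal N(0,|v|_2^2\mathrm I_p)$ and is independent of $(\theta,O,U)$.

For an event $B$ determined by $(O,X)$, differentiating the Gaussian density gives
$$\frac{d}{dy}\mathbb P_y(B)=\mathbb E\{1_B\langle\theta,Y\rangle\}=\mathbb E\{1_B\langle\hat\theta,Y\rangle\},$$
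where $\hat\theta=\mathbb E(\theta\mid O,U)$. The variable $\langle\hat\theta,Y\rangle$ is centered, with variance $|v|_2^2\,\mathbb E|\hat\theta|_2^2$. The derivative is thus at most $\frac12|v|_2(\mathbb E|\hat\theta|_2^2)^{1/2}$ in absolute value. Integrate over $y$ and discard the added observation. □

Let $q=\lfloor p/s\rfloor$ and take $s$ disjoint groups of $q$ coordinates. Independently in each group, choose a uniform coordinate and give it the value $\pm\delta/\sqrt s$ with a uniform sign. Let $\pi$ be the law of the resulting vector.

**Lemma A3.** *If $\theta\sim\pi$ and $V$ is any random element, then*
$$\mathbb E|\mathbb E(\theta\mid V)|_2^2\le\frac{16\,\delta^2\,\mathsf I(\theta;V)}{s\log(ep/s)},$$
*where $\mathsf I$ denotes mutual information.*

**Proof.** For $\lambda\in\mathbb R^q$ with $|\lambda|_2=y$, the power series of $\cosh$ gives
$$\log\Big(\frac1q\sum_j\cosh\lambda_j\Big)\le\log\Big(1+\frac{\cosh y-1}q\Big)\le\frac{2y^2}{\log(eq)} .$$
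To check the last step when $y\ge\frac12\log(eq)$, bound the middle term by $y$. For smaller $y$, bound it by $y^2e^y/(2q)$ and use $\sqrt q\ge\frac12\log(eq)$.

Since $\log(ep/s)\le2\log(eq)$, we obtain $\log\mathbb Ee^{\langle\lambda,\theta\rangle}\le\sigma^2|\lambda|_2^2/2$ for all $\lambda\in\mathbb R^p$, with $\sigma^2=8\delta^2/\{s\log(ep/s)\}$. As in [12], the variational formula for relative entropy gives
$$|\mathbb E_{\pi'}\theta|_2^2\le2\sigma^2\,\mathrm{KL}(\pi'\,\|\,\pi)$$
for every law $\pi'$. Apply this to the posterior and average. □

### Appendix A.3. Completion of the Proof

We may assume $x\le1$. Take $h=\lceil x\rho/\delta^2\rceil$ and draw $\theta\sim\pi$ independently of the noise. Put $\Delta=48\delta^2H/\rho$, so that $\Delta\to144Mx$.

*Step 1: very short windows.* Suppose $\delta^2L\le\frac12\log N$. The event $\{\hat t_1\in\mathcal Z\}$ depends only on observations up to $\max\mathcal U$, and at most $L$ of these are shifted. Their likelihood ratio against $\theta=0$ has second moment at most $e^{\delta^2L}$. By Cauchy–Schwarz and Lemma A1(ii),
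$$\mathbb P(\mathcal L_k)^2\le3\delta^2Le^{\delta^2L}/N\to0 .$$
From now on, assume $\delta^2L>\frac12\log N$.

*Step 2: nearby profiles are hard to distinguish.* Define
$$\mathcal A=\{\xi^{(1)}_t\in K\text{ for all }t\le\min\mathcal Z-w\}\cap\{\xi^{(2)}_t\in K\text{ for all }t\ge\max\mathcal Z+w\},$$
with $t$ ranging over $\mathcal T$. Then $\mathcal L_k\subset\mathcal A$, and $\mathcal A$ depends only on the noise outside $\mathcal U$.

Apply Lemma A2 to the observations in $\mathcal U$, with $O=(1_{\mathcal A},R_1,R_2+\sqrt w\,\theta)$. The Gaussian variables in $(O,\sqrt{2L}\,\theta+G)$ carry information at most $(w+2L)\delta^2/2$ about $\theta$. The indicator adds at most $\log2$. For large $n$ the total is at most $2\delta^2L$, so Lemma A3 gives
$$s\log(ep/s)\,\mathbb E|\hat\theta|_2^2\le32\delta^4L .$$
Also $(\log N)\,\mathbb E|\hat\theta|_2^2\le\delta^2\log N\le2\delta^4L$. Adding these inequalities yields
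$$d_{\rm TV}(P_m,P_{m'})\le6\delta^2\sqrt L\,|m-m'|_2/\rho .\tag{A1}$$

*Step 3: a local estimator.* Put the observations $m_l\theta+\varepsilon_l$ on $\mathcal U$ and keep the two reference windows unchanged. With $m(I_t)=\sum_{l\in I_t}m_l$, the statistics at $t\in\mathcal Z$ become
$$\xi^{(1)}_t+\frac{m(I_t)}{\sqrt w}\theta,\qquad \xi^{(2)}_t+\frac{w-m(I_t)}{\sqrt w}\theta .\tag{A2}$$
Let $\tilde\tau(m)$ be the midpoint of the first forward and last backward rejections within $\mathcal Z$. If there is none, use $\max\mathcal Z+1$ and $\min\mathcal Z-1$, respectively.

Set $m^k_l=1(l>\nu_k)$ and $F_k(y)=\mathbb P\{\mathcal A,\ \tilde\tau(m^k)\le y\}$. We claim that
$$\sup_y|F_k(y)-F_0(y)|\le2\Delta+6L/n .\tag{A3}$$
If $w<H$, then $L\le8H$ and $|m^k-m^0|_2\le\sqrt H$, so (A1) proves the claim.

*Step 4: convexity.* Suppose $w\ge H$, so that $L\le8w$. By (A1), subtracting the constant $H/w$ from a profile with values in $[0,1]$ changes the law by at most $\Delta$ in total variation. Put $m^+=m^0-H/w$. Then
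$$-H\le m^+(I_t)\le m^k(I_t)\le m^0(I_t)\le w .$$
Consider the event
$$\mathcal G=\{\xi_t^{(1)}-H\theta/\sqrt w\in K\text{ and }\xi_t^{(2)}\in K\text{ for all }t\in\mathcal Z\}.$$
Comparing the constant profiles $-H/w$ and $0$, and using Lemma A1(ii) for both scans, gives $\mathbb P(\mathcal A\setminus\mathcal G)\le\Delta+6L/n$.

A ray that starts in a convex set and leaves it never returns. Hence, on $\mathcal G$, increasing $m(I_t)$ within $[-H,w]$ can only create forward rejections and remove backward rejections in (A2). Therefore
$$\tilde\tau(m^0)\le\tilde\tau(m^k)\le\tilde\tau(m^+)\quad\text{on }\mathcal G .$$
The laws of $(1_{\mathcal A},\tilde\tau(m^0))$ and $(1_{\mathcal A},\tilde\tau(m^+))$ differ by at most $\Delta$. This proves (A3).

*Step 5: conclusion.* On $\mathcal L_k$ we have $\hat\tau=\tilde\tau(m^k)$. The intervals $[\nu_k-h,\nu_k+h]$ are disjoint, so (A3) gives
$$\sum_k\mathbb P(\mathcal L_k)\le1+4M\Delta+o(1).$$
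This also holds in the situation of Step 1. By Lemma A1(i),
$$Q(\hat\tau_{w,K};x\rho/\delta^2)\le\frac1M\sum_k\mathbb P(\mathcal S_k)\le\frac3M+576Mx+o(1),$$
uniformly in $w$ and $K$. Take $M=\lceil x^{-1/2}\rceil$. □

## Appendix B. Proofs of Theorem 2 and Proposition 1

### Appendix B.1. Proof of Theorem 2

Put $c=36\rho$. For a standard Gaussian vector $G$, a union bound over supports and the identity $\mathbb Ee^{\chi_s^2/4}=2^{s/2}$ give
$$\mathbb P(\|G\|>3\rho)\le(ep/s)^s2^{s/2}e^{-9\rho^2/4}=o(1/N).\tag{A4}$$
Cut the sample into at most $N$ blocks of length $w$, the last possibly shorter. By Lévy's inequality, with probability tending to one, all initial partial sums of the noise within blocks have norm at most $3\rho\sqrt w$. A window sum is a signed combination of three such sums. Hence
$$\mathbb P\Big(\max_{i,t}\|\xi_t^{(i)}\|\le c/2\Big)\to1.\tag{A5}$$

For integers $0\le k\le y\le w$, define
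$$\phi_k(z)=\big\|\xi^{(1)}_{\tau-w/2+k}+z\theta/\sqrt w\big\|,\qquad Y(y)=\max_{0\le k\le y}\phi_k(k),\qquad F(y)=\mathbb P\{Y(y)>c\}.$$
Let $E_1=\hat t_1-\tau+w/2$ and $E_2=\tau+w/2-\hat t_2$. By (3) and (A5), $\mathbb P(E_1\le y)=F(y)+o(1)$ uniformly in $y$. Reversing time and the sign of the noise gives the same formula for $E_2$. Since $\|\theta\|\sqrt w\ge2c$, we have $F(0)\to0$ and $F(\lfloor3w/4\rfloor+1)\to1$.

Put $z=2\sqrt2x$ and $b=\lceil4zw/c\rceil=o(w)$. For large $n$, $z\le c/4$. If $\phi_k(0)\le c/2$ and $\phi_k(k)>c-z$, then $k\ge1$, and convexity gives
$$\phi_k(k+b)\ge\phi_k(k)+\frac bk\{\phi_k(k)-\phi_k(0)\}>c-z+\frac{bc}{4w}\ge c .$$
For $y+b\le w$, stationarity of $\xi^{(1)}$ and (A5) therefore yield
$$F(y+b)\ge\mathbb P\{Y(y)>c-z\}-o(1)\ge\Phi\{\Phi^{-1}(F(y))+2x\}-o(1).$$
The second step is Gaussian isoperimetry, since $Y(y)$ is a $\sqrt2$-Lipschitz function of the noise.

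Let $y_0$ be the least $y$ with $F(y)\ge\Phi(-x)$. Each $E_i$ lies in $[y_0,y_0+b]$ with probability at least $1-2\Phi(-x)-o(1)$. Finally, $\hat\tau-\tau=(E_1-E_2)/2$, and $b\le Cx\rho/\delta^2$ for large $n$. All estimates are uniform over $\mathcal P$. □

### Appendix B.2. Proof of Proposition 1

Take $w$ as in Theorem 2. The vector $V=\sqrt w\,\theta+R_2-R_1$ is observed. Let $\hat v$ be an $s$-sparse unit vector with $\langle\hat v,V\rangle=\|V\|$, and let $\bar X$ be the average of the $2w$ reference observations.

By (A4), we may assume $\|R_1\|,\|R_2\|\le3\rho$. Then $\langle\hat v,\theta\rangle\ge5\delta/6$ and $|\langle\hat v,\bar X-\mu-\theta/2\rangle|\le\delta/24$.

Given the references, the variables $\langle\hat v,X_l-\bar X\rangle$ for $w<l\le n-w$ are independent and normal with unit variance. Their means are at most $-3\delta/8$ up to $\tau$, and at least $3\delta/8$ afterwards. Let $\check\tau$ minimize their partial sums. The maximal inequality for the exponential martingale, applied on each side of $\tau$, bounds the conditional probability of $|\check\tau-\tau|>x/\delta^2$ by $2e^{-9x/128}\le2e^{-x/15}$. □

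## Appendix C. Lemmas for the Max Test

Let $s=1$, $A=\delta\sqrt w$ and $\ell=\log(pn)$. Put
$$u=\min\{\sqrt{2\log p},\sqrt{\log(pN)}\},\qquad v=\{2\log(pN)-u^2\}^{1/2}.$$
Then $u\le v$ and $\Lambda=u+v$.

### Appendix C.1. Scalar Tools

Under Assumption 2, let $\zeta_l$ be one of the real sequences $\varepsilon_{l,i}$ or $\varepsilon_{l,i}\pm\varepsilon_{l,j}$, with long-run variance $\sigma^2$. Write $\zeta(J)=\sum_{l\in J}\zeta_l$. The covariances decay exponentially, so $\operatorname{var}\zeta(J)=\sigma^2|J|+O(1)$ for intervals $J$. Theorem 1 of [13] gives
$$\mathbb P\Big\{\max_{k'\le k}|\zeta([1,k'])|>y\Big\}\le Ck\,e^{-y^{2/3}/C}+Ce^{-y^2/(Ck)} .\tag{A6}$$
This also applies to the noise of Case 1.

Now consider Case 2, where $\ell=n^{o(1)}$ and $\Lambda^2\asymp\ell$. Call a probability *negligible* if it is $O\{(pn)^{-C}\}$ for every $C$. By (A6), outside an event of negligible probability,
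$$|\zeta(J)|\le\ell^2|J|^{1/2}\quad\text{for all intervals }J\subset[1,n].\tag{A7}$$

We use the following form of the coupling theorem in [14]. Suppose each term of a finite real sequence $(U_b)$ has mixing coefficient at most $\alpha_0$ with its predecessors. Then there are independent $U_b^*$, distributed as $U_b$, with $\mathbb E|U_b-U_b^*|\le C(\alpha_0\mathbb EU_b^2)^{1/2}$.

Take disjoint intervals $J_b\subset[1,n]$ of length at most $S'$. Delete the last $\lceil\ell^2\rceil$ points of each, or all points if there are fewer. Couple the remaining sums, truncate at $\ell^2\sqrt{S'}$, and recenter. This produces independent centered variables $Y_b$ with
$$|Y_b|\le2\ell^2\sqrt{S'},\qquad \operatorname{var}Y_b=\sigma^2|J_b|+O(\ell^2),\qquad \max_b|\zeta(J_b)-Y_b|\le3\ell^3 .\tag{A8}$$
The last bound fails with negligible probability, by (A7) and Markov's inequality. We only ever couple one real sequence at a time.

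### Appendix C.2. False Rejections

**Lemma A4.** *In Case 1 or Case 2, if $A\to\infty$, then $\max_{i,t}|\xi_t^{(i)}|_\infty\le\{1+o_{\rm p}(1)\}\Lambda$.*

**Proof.** Fix $\eta>0$ and put $z=(u^2+v^2)^{1/2}=\sqrt{2\log(pN)}$. We show that, with probability tending to one, for all $i,j,t$,
$$|R_{i,j}|\le\sqrt{2\log p}+\eta\Lambda,\qquad \frac{u|R_{i,j}|+v|W_{t,j}|}z\le z+\eta\Lambda .\tag{A9}$$

In Case 1, split $\mathcal T$ into at most $N$ stretches of length at most $w$. On each stretch, the process $(\pm uR_{i,j}\pm vW_{t,j})/z$ has unit variance and expected supremum $O(1)$. Borell's inequality and a union bound give the second part of (A9). The first part is a union bound over Gaussian tails.

In Case 2, use (A8) with $S'=\lceil w^{2/3}\rceil$. Up to an error $O(\ell^3w^{-1/6})$, both $R_{i,j}$ and $(\pm uR_{i,j}\pm vW_{t,j})/z$ are sums of independent terms bounded by $C\ell^2w^{-1/6}$, with total variance $1+o(1)$. Since $w\ge n^{2\kappa}$, Bernstein's inequality bounds their tails at $y\asymp\Lambda$ by $e^{-y^2/2+o(\Lambda^2)}$.

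Take a union bound over a grid in $t$ of spacing $\lfloor w/\ell^4\rfloor$, which has at most $Ne^{o(\Lambda^2)}$ points. By (A7), moving to the grid changes $W_{t,j}$ by at most $2$. This proves (A9).

Now write
$$|R_{i,j}|+|W_{t,j}|=(1-u/v)|R_{i,j}|+(u|R_{i,j}|+v|W_{t,j}|)/v .$$
The first term vanishes unless $u=\sqrt{2\log p}$. By (A9), the sum is at most $u-u^2/v+z^2/v+3\eta\Lambda=(1+3\eta)\Lambda$. □

### Appendix C.3. Bootstrap Critical Values

**Lemma A5.** *In Case 2, suppose $A\ge1$ and $w\le\tau\le n-w$. Then $\max_{i,t}|\hat c_t^{(i)}-c_\alpha|\le n^{-\kappa^2/7}$ with probability tending to one.*

**Proof.** Let $\hat\Xi$ be the conditional covariance of the bootstrap vector for one test. Let $z=e_i\pm e_j$, where the $e_j$ are the coordinate vectors. Apply (A8) to $\zeta_l=z^{\mathsf T}\varepsilon_l$ and the blocks of both windows.

After projection on $z$, the $b$th centered block sum equals
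$$Y_b'-Y_b+O\big(\delta S+\ell^2S/\sqrt w+\ell^3\big),$$
where all the $Y_b,Y_b'$ are independent. The three errors come from the change, the centering and the coupling.

There are at most $2w/S$ blocks, and $w\ge\delta^{-2}$. The triangle inequality therefore gives
$$(z^{\mathsf T}\hat\Xi z)^{1/2}=\Big\{\frac1w\sum_b(Y_b'-Y_b)^2\Big\}^{1/2}+O(\ell^3\delta^{\kappa/2}).$$
By Hoeffding's inequality, the expression in braces is $2z^{\mathsf T}\Sigma z+O(\ell^2/S+\ell^5\sqrt{S/w})$. These estimates fail with negligible probability. Polarization and a union bound show that, for all tests, the entries of $\hat\Xi-2\Sigma$ are at most $\Gamma=n^{-\kappa^2/3}$ in absolute value.

Let $G$ and $G'$ be centered Gaussian vectors with these two covariances, in either order. Append their negatives, so that the sup norms become maxima of $2p$ coordinates. With independent standard normal $\omega_0,\dots,\omega_{2p}$, compare
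$$G_j'+\sqrt\Gamma(\omega_0+\omega_j)\qquad\text{and}\qquad G_j+(\operatorname{var}G'_j-\operatorname{var}G_j+2\Gamma)^{1/2}\omega_j .$$
The variances agree, and the first vector has the larger covariances. Also $\max_j|\omega_j|>\ell$ has negligible probability. Slepian's inequality gives, for all $y$ and large $n$,
$$\mathbb P(|G'|_\infty>y+4\ell\sqrt\Gamma)\le\mathbb P(|G|_\infty>y)+\alpha/n .$$
By isoperimetry, lowering the level from $\alpha$ to $\alpha(1-1/n)$ raises the quantile of $|G|_\infty$ by at most
$$\sqrt3\{\Phi^{-1}(1-\alpha+\alpha/n)-\Phi^{-1}(1-\alpha)\}\le C/n .$$
The two $(1-\alpha)$-quantiles thus differ by at most $4\ell\sqrt\Gamma+C/n\le n^{-\kappa^2/7}$. □

### Appendix C.4. The Crossing Times

The next lemma linearizes the crossing times, as is usual in the study of detection delays [9].

**Lemma A6.** *In Case 1 or Case 2, let $\theta=\delta e_1$ and $3w\le\tau\le n-3w$. Suppose $A\to\infty$, $c\to\infty$ and $c/A\to f\in[0,1]$. Let $\Omega_n$ be events on which:*

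- *all thresholds are $c+o(1)$;*
- *$|\hat t_i-\tau|\le w/2+o(w)$ for $i=1,2$;*
- *coordinate 1 exceeds the threshold in absolute value at both $\hat t_1$ and $\hat t_2$.*

*Then there are variables $V_n\xrightarrow{d}\mathcal N(0,1+\min\{f,1-f\})$ such that, on $\Omega_n$,*
$$\hat\tau-\tau=(A/\delta^2)\{V_n+o_{\rm p}(1)\}.$$

**Proof.** Let $\psi_1(k)$ and $\psi_2(k)$ be the first coordinates of $\xi^{(1)}_{\tau-w/2+k}$ and $\xi^{(2)}_{\tau+w/2-k}$, for $-w\le k\le2w$. By (A6), their suprema are $O_{\rm p}(1)$. Applying (A6) on stretches of length $\eta w$ and letting $\eta\downarrow0$ shows that their increments over $o(w)$ steps are uniformly $o_{\rm p}(1)$.

Put $k_*=\lfloor fw\rfloor$ and $V_n=\{\psi_2(k_*)-\psi_1(k_*)\}/2$. The two moving windows involved share $2\min\{k_*,w-k_*\}$ points. In Case 1, $V_n$ is therefore normal with variance $1+\min\{f,1-f\}+o(1)$, and each $\psi_i(k_*)$ is $\mathcal N(0,2)$. In Case 2, the same limits follow from (A8) with $S'=\lceil w^{2/3}\rceil$ and Lindeberg's theorem.

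Define $E_i$ as in Appendix B.1. On $\Omega_n$, the test accepts at $E_i-1$ and coordinate 1 exceeds the threshold at $E_i$. Since $c\to\infty$ and $A/w\to0$, we get $E_i>0$ outside an event of vanishing probability, and
$$\psi_i(E_i)+A\min\{E_i,w\}/w=c+o_{\rm p}(1).$$
It follows that $E_i=fw+o_{\rm p}(w)$, so $\psi_i(E_i)=\psi_i(k_*)+o_{\rm p}(1)$.

If $E_i>w$, then $\psi_i(k_*)=c-A+o_{\rm p}(1)$. This has vanishing probability because the limit law is continuous. Hence
$$E_i=(w/A)\{c-\psi_i(k_*)+o_{\rm p}(1)\}.$$
Finally, use $\hat\tau-\tau=(E_1-E_2)/2$ and $w/A=A/\delta^2$. □

## Appendix D. Proofs of Theorems 3 and 4

### Appendix D.1. Proof of Theorem 3

Use Appendix A.1 with $h=\lceil x\Lambda/\delta^2\rceil$ and $\theta=\delta e_1$. By Lemma A1(i), it suffices to prove the stated bound for each $\mathbb P(\mathcal L_k)$ and then let $M\to\infty$. We pass to subsequences freely.

*Step 1: $a=0$.* Here $\delta^2L=2A^2+6\delta^2H=o\{\log(pN)\}$. Both versions of the test are invariant under permutations of coordinates. So $\mathbb P(\hat t_1\in\mathcal Z)$ is unchanged if $\theta$ is drawn uniformly from $\{\delta e_j:j\le p\}$.

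For the observations up to $\max\mathcal U$, the likelihood ratio of this mixture has second moment at most $1+e^{\delta^2L}/p$. By Lemma A1(ii),
$$\mathbb P(\mathcal L_k)^2\le\frac{3L}n+\frac{3\delta^2Le^{\delta^2L}}{pN}\to0 .$$

From now on, $a>0$. Then $A\to\infty$ and $H=o(w)$. All thresholds are within $\eta_n$ of $c$ with probability tending to one. Here $\eta_n=0$ for fixed thresholds, and $\eta_n=n^{-\kappa^2/7}$ for the bootstrap by Lemma A5.

*Step 2: low thresholds.* There are $n'=\lfloor n/(4w)\rfloor\to\infty$ disjoint windows centered to the left of $\mathcal Z$. If $c$ is bounded, one of them rejects with probability tending to one, so $\mathbb P(\mathcal L_k)\to0$.

The same holds if $a<\infty$ and $\gamma<1$. To see this, fix $0<\eta<1-\gamma$ and put $p'=pe^{-u^2/2}\in[1,p]$. The number of coordinates with $-R_{1,j}\ge u-\eta\Lambda$ is binomial. If $u$ is bounded, its success probability tends to one. If $u\to\infty$, its mean divided by $p'$ tends to infinity. In either case it is at least $p'/2$ with probability tending to one.

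These coordinates and windows supply at least $p'n'/2$ independent standard normal variables $W_{t,j}$, independent of $R_1$. Since $\log n'=\log N-O(\log\Lambda)$, their maximum is at least
$$\sqrt{2\log(p'n'/2)}-o_{\rm p}(1)=v-o_{\rm p}(\Lambda).$$
Thus some forward statistic to the left of $\mathcal Z$ exceeds $\{1-\eta-o_{\rm p}(1)\}\Lambda$, and it causes a rejection.

*Step 3: only the changed coordinate matters.* Let $Y^-$ and $Y$ be the maxima of $|\xi^{(1)}_t|_\infty$ over $t<\min\mathcal Z$ and over $t\in\mathcal Z$. Then
$$\mathbb P(Y^-\le c+\eta_n,\ Y>c-\eta_n)\le\frac{3L}n+\mathbb P(c-\eta_n<Y\le c+\eta_n)\le\frac{3L}n+C\eta_n\sqrt\ell\to0 .$$
The first inequality is Lemma A1(ii) for the fixed threshold $c+\eta_n$. The second is Nazarov's inequality [15, Lemma A.1]: a maximum of $d\ge2$ centered jointly Gaussian variables of variance 2 has density at most $C\sqrt{\log d}$.

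The same estimate holds for the backward scan. On $\mathcal L_k$ there is no forward rejection to the left of $\mathcal Z$ and no backward rejection to its right. Hence, up to an event of vanishing probability, both rejections on $\mathcal L_k$ are caused by coordinate 1.

*Step 4: the remaining tunings.* We may now assume that $c\to\infty$, that $c/A\to f\in[0,\infty]$, and that $\gamma\ge1$ if $a<\infty$.

On $\mathcal Z$, coordinate 1 is at most $A+O_{\rm p}(1)$ in absolute value. So $\mathbb P(\mathcal L_k)\to0$ if $f>1$. If $f\le1$, Lemma A6 applies, and the limit of $V_n$ has variance at least one. Since $h\delta^2/A\to x/a$,
$$\limsup\mathbb P(\mathcal L_k)\le2\Phi(x/a)-1 .$$
This is zero if $a=\infty$. If $a<\infty$, the only remaining case is $1\le\gamma\le a$. □

### Appendix D.2. Proof of Theorem 4

After relabeling coordinates and changing signs, take $\theta=\delta e_1$. Since $w\asymp\rho^2/\delta^2=o(d_n)$, we have $3w\le\tau\le n-3w$ for large $n$. By Lemma A5, the bootstrap thresholds are uniformly $c+o(1)$ with probability tending to one.

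Because $\gamma>1$, Lemma A4 shows that the noise alone never causes a rejection, with probability tending to one. Then only coordinate 1 can reject, and $\hat t_1>\tau-w/2$ and $\hat t_2<\tau+w/2$.

Because $A-c\to\infty$, the forward test rejects at $\tau+w/2$ and the backward test rejects at $\tau-w/2$, again with probability tending to one. Lemma A6 therefore applies with $f=\gamma/a$ and $\mathbb P(\Omega_n)\to1$. The limiting variance is
$$a^2(1+\min\{f,1-f\})=a^2+a\min\{\gamma,a-\gamma\}.\qquad\square$$

## References

1. Yang, L. A blockwise bootstrap-based two-sample test for high-dimensional time series. *Entropy* **2024**, *26*, 226.
2. Verzelen, N.; Fromont, M.; Lerasle, M.; Reynaud-Bouret, P. Optimal change-point detection and localization. *Ann. Stat.* **2023**, *51*, 1586–1610.
3. Eichinger, B.; Kirch, C. A MOSUM procedure for the estimation of multiple random change points. *Bernoulli* **2018**, *24*, 526–564.
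4. Wang, T.; Samworth, R.J. High dimensional change point estimation via sparse projection. *J. R. Stat. Soc. Ser. B* **2018**, *80*, 57–83.
5. Chen, L.; Wang, W.; Wu, W.B. Inference of breakpoints in high-dimensional time series. *J. Am. Stat. Assoc.* **2022**, *117*, 1951–1963.
6. Liu, H.; Gao, C.; Samworth, R.J. Minimax rates in sparse, high-dimensional change point detection. *Ann. Stat.* **2021**, *49*, 1081–1112.
7. Pilliat, E.; Carpentier, A.; Verzelen, N. Optimal multiple change-point detection for high-dimensional data. *Electron. J. Stat.* **2023**, *17*, 1240–1315.
8. Avanesov, V. Structural break analysis in high-dimensional covariance structure. *arXiv* **2018**, arXiv:1803.00508.
9. Aue, A.; Horváth, L.; Kühn, M.; Steinebach, J. On the reaction time of moving sum detectors. *J. Stat. Plan. Inference* **2012**, *142*, 2271–2288.
10. Derrida, B. A generalization of the random energy model which includes correlations between energies. *J. Phys. Lett.* **1985**, *46*, 401–407.
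11. Ledoux, M.; Talagrand, M. *Probability in Banach Spaces*; Springer: Berlin, Germany, 1991.
12. Bobkov, S.G.; Götze, F. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* **1999**, *163*, 1–28.
13. Merlevède, F.; Peligrad, M.; Rio, E. A Bernstein type inequality and moderate deviations for weakly dependent sequences. *Probab. Theory Relat. Fields* **2011**, *151*, 435–474.
14. Peligrad, M. Some remarks on coupling of dependent random variables. *Stat. Probab. Lett.* **2002**, *60*, 201–209.
15. Chernozhukov, V.; Chetverikov, D.; Kato, K. Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* **2017**, *45*, 2309–2352.
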